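# THE SIZE AND THE SIGN OF THE GRADIENT GAP IN SCHEDULE-FREE STOCHASTIC GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Schedule-Free SGD (SF-SGD) computes gradients at one point, $y_t$, and outputs another, $x_t$. Nonconvex analyses bound the gradients at these points separately. We ask how different the two gradients can be along a single run with constant averaging coefficient $c$ and momentum parameter $\beta$. If the Hessian is Lipschitz, their mean distance over $T$ steps is $O(T^{-3/4})$ up to a mini-batch term, although each gradient may remain of order $T^{-1/2}$. This rate is optimal. Bounding all higher derivatives does not improve it in the dimension-free setting. We also determine which gradient can be smaller. Without noise, and in the limit $c\to0$, the evaluation point can have the smaller total squared gradient if and only if $\beta>1/2$ and $\eta L/c>2/(\beta+\sqrt{2\beta-1})$, where $\eta$ is the learning rate and $L$ the smoothness constant. For $\beta>1/2$, the smallest possible ratio of the two totals is $4\beta(1-\beta)$.

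## 1 INTRODUCTION

Defazio et al. (2024) replaced learning-rate decay by an interplay of momentum and averaging. With constant averaging, their method starts from $x_0=z_0$ and iterates

$$y_t=(1-\beta)z_t+\beta x_t,\qquad z_{t+1}=z_t-\eta\nabla f_{B_t}(y_t),\qquad x_{t+1}=(1-c)x_t+cz_{t+1}. \tag{1}$$

Anonymous (2026) studied the *gradient gap*

$$\Gamma_t:=\nabla f(x_t)-\nabla f(y_t)$$

between the evaluation point $x_t$ and the gradient-location point $y_t$. That paper bounds the squared gradient at $x_t$, the squared gradient at $y_t$, and the squared gap by quantities in the ratio $1:2:6$. It reads the first two as evidence that averaging improves stationarity, and leaves open when an improvement actually occurs. Its experiments suggest that the gap is much smaller than this analysis indicates: in one setting, the best gradient norms at the two points are $5.842\times10^{-3}$ and $5.840\times10^{-3}$.

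This leads to our question. *Does the gap have a convergence rate of its own, faster than that of the gradients, and which of the two points can it favor?*

### 1.1 Previous Works

Table 1 compares the available bounds on the mean gap $\overline\Gamma_T:=T^{-1}\sum_{t=1}^T\mathbb E\|\Gamma_t\|$.

**Table 1:** Dimension-free worst-case mean gap with exact gradients.

| Ref. | Assumption | Learning rate | $\overline\Gamma_T$ |
|---|---|---|---|
| Anonymous (2026) | $L$-smooth | subset of $\eta L<c/4$ | $O(T^{-1/2})$ |
| This paper | $L$-smooth | $\eta L\le1$ | $\Theta(T^{-1/2})$ |
| This paper | also $\nu$-Hölder Hessian | $\eta L\le1$ | $\Theta(T^{-(1+2\nu)/(2+2\nu)})$ |
| This paper | also bounded derivatives of orders $3,\dots,p$, any $p\ge3$ | $\eta L\le1$ | $\Theta(T^{-3/4})$ |

**The two iterates.** Ahn et al. (2025), Brown et al. (2025), and Chae & Kim (2026) give nonconvex guarantees for one sequence at a time. Chae & Kim also compute worst cases numerically and find that $x_t$ can be worse than $y_t$. Song et al. (2025) observe that the better point depends on $\beta$, and interpret this through valley-shaped losses. To our knowledge, neither a faster rate for the gap nor a sharp comparison along a common run has been proved.

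**Convergence rate.** A Lipschitz Hessian permits faster decay of the gradient itself, using acceleration, averaging with a stopping rule, or special step sizes (Jin et al., 2018; Fang et al., 2019; He & Jiang, 2026). Here the parameters are fixed, the gradient does not decay faster, and the gap does.

**Techniques.** We borrow the following ideas.

- Freezing the Hessian over a window comes from the works just cited.
- The momentum form of (1) is known (Ma & Yarats, 2019; Morwani et al., 2024).
- Lemma 1 adapts the descent argument of Chae & Kim (2026).
- Proposition 1 follows the Plancherel proof of maximal regularity by de Simon (1964).
- Theorem 3 starts from a discrete analogue of De Giorgi's energy-dissipation principle (Ambrosio et al., 2005).
- Successive saddle escapes, used in Theorem 2, appear in Du et al. (2017).

### 1.2 Contributions

**(1)** We find the optimal rate of the gap for every Hölder exponent of the Hessian. The upper bound allows mini-batches and unbounded gradients. For $\eta L\le c$ and no noise, it is sharp in all parameters up to an absolute constant.

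**(2)** We show that the rate saturates at $T^{-3/4}$, even when derivatives of every order are bounded.

**(3)** As $c\to0$, we find the exact parameter region in which averaging can improve noiseless stationarity, and the largest possible improvement. The admissible range of Anonymous (2026) lies entirely outside this region.

## 2 Problem Setting and Preliminaries

Throughout, $c\in(0,1)$, $\beta\in[0,1)$, and $0<\eta L\le1$. For $\beta=1$ the gap vanishes. The letter $C$ denotes absolute constants, and derivatives are measured in operator norm.

**Assumption 1.**

- (A1) $f(x_0)-\inf f\le D$, where $D>0$.
- (A2) $f:\mathbb R^d\to\mathbb R$ is $L$-smooth.
- (A3) Write $g_t:=\nabla f(y_t)$ and $\hat g_t:=\nabla f_{B_t}(y_t)=g_t+\xi_t$. Given the past, $\xi_t$ has mean zero and second moment at most $\sigma^2/b_t$. The batch sizes $b_t$ are deterministic and nondecreasing.

**Assumption 2.** For some $\nu\in(0,1]$ and $\rho>0$, $\|\nabla^2f(x)-\nabla^2f(y)\|\le\rho\|x-y\|^\nu$ for all $x,y$.

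We use the abbreviations

$$q:=1-c,\qquad \lambda:=\frac{(1-\beta)q}{c},\qquad k:=\frac{\eta L}{c},\qquad A:=\max\{1,k\},$$

$$\varepsilon^2:=\frac{2D}{\eta T}+\frac{2\sigma^2}{T}\sum_{t<T}\frac1{b_t},\qquad \mu:=\eta(\rho\varepsilon^\nu)^{1/(1+\nu)}.$$

The number $\lambda$ is the mean lag of the exponential average that produces $x_t$ from past $y_t$. With $m_{-1}:=0$, put

$$m_t:=qm_{t-1}+c\hat g_t,\qquad d_t:=m_t-m_{t-1},\qquad p_t:=(1-\beta)\hat g_t+\beta m_t .$$

We average unsquared gaps because one early step already contributes order $1/T$ to a mean of squares. We omit $t=0$ because $\Gamma_0=0$. The quantity $\overline\Gamma_T$ also bounds $\mathbb E\min_{1\le t\le T}\big|\|\nabla f(x_t)\|-\|\nabla f(y_t)\|\big|$.

## 3 Main Result

All proofs are in Appendix A. We first need a descent estimate.

**Lemma 1.** Under Assumption 1,

$$E_T:=\sum_{t<T}\mathbb E\big[(1-\beta)\|\hat g_t\|^2+\beta\|m_t\|^2\big]\le T\varepsilon^2 .$$

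Both $\sum_{t<T}\mathbb E\|m_t\|^2$ and $\sum_{t<T}\mathbb E\|p_t\|^2$ are at most $E_T$.

Since $x_{t+1}-y_{t+1}=\eta\lambda m_t$, this gives

$$\overline\Gamma_T\le\eta L\lambda\varepsilon. \tag{2}$$

To improve (2), we show that $m_t$ usually lies in directions of small curvature. The next estimate does this for a frozen Hessian, which may be indefinite.

**Proposition 1.** Let $H$ be symmetric with $\|H\|\le L$, and define

$$(\mathcal Lu)_t:=\frac{u_{t+1}-2u_t+u_{t-1}}c+(I+\eta\lambda H)(u_t-u_{t-1})+\eta Hu_t .$$

If finitely supported sequences satisfy $(\mathcal Lu)_t=U_t+V_{t+1}-V_t$ on $\mathbb Z$, then

$$\|\eta Hu\|_{\ell^2}\le4A\big(\|U\|_{\ell^2}+c\|V\|_{\ell^2}\big).$$

**Theorem 1 (Rate of the gap).** Under Assumptions 1 and 2, if $T\ge\mu^{-3}$, then

$$\overline\Gamma_T\le CA^2\Big(\lambda\mu\varepsilon+\frac{(1-\beta)\sigma}{T}\sum_{t<T}b_t^{-1/2}\Big).$$

The condition holds for all large $T$, since $\mu=\Omega(T^{-1/4})$. For a Lipschitz Hessian, a constant batch size gives $O(T^{-3/4}+b^{-1/2})$. Any schedule with $b_t=\Omega(t^{3/2})$ gives $O(T^{-3/4})$.

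The term $b^{-1/2}$ is necessary. For $f(x)=Lx^2/2$ with additive Gaussian noise, $\Gamma_{t+1}$ is conditionally Gaussian with standard deviation $\eta L\lambda c\sigma/\sqrt b$. The other term is necessary too.

**Theorem 2 (Optimality and saturation).** Let $\sigma=0$ and fix the other parameters. For every sufficiently large $T$, there are instances of dimension $O(T)$ with the following properties at every $t\in[1/c,T]$.

1. Assumption 1 holds, and $\|\Gamma_t\|\ge C^{-1}\lambda\min\{\eta L,c\}\,\varepsilon$.
2. Assumptions 1 and 2 hold, $\|\Gamma_t\|\ge C^{-1}\lambda\mu\varepsilon$, and both gradient norms are at least $\varepsilon/C$.
3. For any $\delta>0$ fixed in advance, $\sup\|\nabla^jf\|\le\delta C_j$ for all $j\ge0$, and $\|\Gamma_t\|\ge C^{-1}\lambda\eta^{1/4}\delta^{5/4}T^{-3/4}$. Here $C_j$ depends only on $j$.

For a Lipschitz Hessian, $\eta L\le c$, no noise, and large $T$, the worst-case mean gap is therefore

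$$\Theta\left(\frac{(1-\beta)(1-c)}{c}\;\eta^{1/4}\rho^{1/2}\Big(\frac DT\Big)^{3/4}\right).$$

We turn to the sign, for which Assumption 2 is not needed. Put

$$X:=\sum_{t\ge0}\mathbb E\|\nabla f(x_t)\|^2,\qquad Y:=\sum_{t\ge0}\mathbb E\|\nabla f(y_t)\|^2,\qquad S:=\sum_{t\ge0}\frac{\sigma^2}{b_t},$$

$$(\kappa_\beta,k_\beta):=\begin{cases}(1,\ \infty)&\beta\le1/2,\\[2pt] \Big(4\beta(1-\beta),\ \dfrac{2}{\beta+\sqrt{2\beta-1}}\Big)&\beta>1/2.\end{cases}$$

**Theorem 3 (Comparison along one run).** Under Assumption 1 with $S<\infty$, both $X$ and $Y$ are finite, and the following hold.

1. $X\ge(1-\eta L)^2\kappa_\beta Y-4S$.
2. If $k\le k_\beta$, then $X\ge(1-5\eta L)Y-2\sqrt{SY}-4S$.

**Theorem 4 (Sharpness of both constants).** Let $\sigma=0$ and $\beta\in(1/2,1)$. Fix $k$ and let $\eta L=kc$.

1. If $k>k_\beta$, there is $\delta>0$ such that, for every sufficiently small $c$, some instance of Assumption 1 on $\mathbb R^3$ has $X/Y\le1-\delta$.
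2. If $k$ exceeds a constant depending only on $\beta$, there are such instances with $X/Y\to4\beta(1-\beta)$ as $c\to0$.

The range of Anonymous (2026) has $k<1/2$, whereas $k_\beta>1$. In that range, any advantage of $x_t$ is confined to the noise terms and a relative discretization error $O(\eta L)$. For $\beta=0.9$ and $c\to0$, a noiseless advantage requires $\eta L>k_\beta c\approx1.11\,c$, and the best ratio is $0.36$.

**Why is there a threshold?** Both points descend through the same total height. The averaged point cuts corners, so its path is shorter and must be steeper. In a bending valley, however, momentum carries $y_t$ up the outer wall, and cutting the corner brings $x_t$ back toward the floor. The second effect wins only if the momentum is large and the wall is stiff. Theorem 4 realizes this picture with a helical valley.

## 4 Relation to the Numerical Experiments

We run no new experiments. Anonymous (2026) reports that the gradient-norm difference generally decreases with $\beta$. It is also similar for $c=0.05,0.1,0.2$ and much larger for $c=0.001$. Both observations agree with the prefactor $\lambda$, whose values at $\beta=0.9$ are $1.9$, $0.9$, $0.4$, and $99.9$, respectively. This agreement is only qualitative, since ReLU networks do not satisfy our assumptions.

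## 5 Conclusion and Future Work

With a Hölder Hessian, the worst-case gap closes polynomially faster than the worst-case gradient. Without noise, it can favor the evaluation point beyond discretization error only above an explicit threshold.

Three questions remain. Our saturation example has growing dimension, so higher smoothness might help in fixed dimension. We have not optimized the factor $A^2$. Finally, the threshold $k_\beta$ is exact as $c\to0$, and the optimal ratio $X/Y$ at fixed $c$ is unknown.

## A Proofs

### A.1 Useful Lemma

**Lemma 2.** For all $t\ge0$,

$$x_{t+1}-x_t=-\eta m_t,\qquad y_{t+1}-y_t=-\eta p_t,\qquad x_t-y_t=\eta\lambda m_{t-1},$$

$$\hat g_t=m_t+\frac qc\,d_t,\qquad p_t=m_t+\lambda d_t .$$

*Proof.* Set $x_{-1}=x_0$. The last update in (1) gives $z_t-x_t=(q/c)(x_t-x_{t-1})$. Hence $x_{t+1}-x_t=q(x_t-x_{t-1})-c\eta\hat g_t$, which proves the first identity. The others follow from the definitions of $y_t$, $m_t$, and $p_t$. □

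### A.2 Proof of Lemma 1

All second moments are finite, by induction using (A2) and (A3). Since $2\langle d_t,m_t\rangle\ge\|m_t\|^2-\|m_{t-1}\|^2$, Lemma 2 gives

$$\sum_{t<T}\langle\hat g_t,m_t\rangle\ge\sum_{t<T}\|m_t\|^2 .$$

It follows that $\sum_{t<T}\mathbb E\langle\hat g_t,p_t\rangle\ge E_T$. By Cauchy–Schwarz, it also follows that $\sum_{t<T}\|m_t\|^2\le\sum_{t<T}\|\hat g_t\|^2$, which gives the claim about $m_t$. The claim about $p_t$ is convexity of the squared norm.

By (A3),

$$\mathbb E\langle\xi_t,p_t\rangle=(1-\beta+\beta c)\,\mathbb E\|\xi_t\|^2\le\sigma^2/b_t. \tag{3}$$

Smoothness and $\eta L\le1$ give $f(y_{t+1})\le f(y_t)-\eta\langle g_t,p_t\rangle+\frac\eta2\|p_t\|^2$. Summing and taking expectations,

$$-D\le-\eta E_T+\eta\sigma^2\sum_{t<T}b_t^{-1}+\frac\eta2E_T .$$

This is the desired bound. □

### A.3 Proof of Proposition 1

Diagonalize $\eta H$. Zero eigenvalues contribute nothing, so let $h\ne0$ be an eigenvalue. Then $|h|\le\min\{1,cA\}$. With $a=1-e^{-i\theta}$, the Fourier symbol $\Lambda$ of $\mathcal L$ satisfies

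$$\operatorname{Re}\Lambda=h-r\frac{|a|^2}{c},\qquad\operatorname{Im}\Lambda=(1+h\lambda)\sin\theta,\qquad r:=1-\frac{c(1+h\lambda)}2 .$$

Since $c+c\lambda\le1$, we have $r\in[1/2,3/2]$.

Suppose that $h<0$, or $|a|^2\le ch/3$, or $|a|^2\ge3ch$. In each case the real part gives

$$|\Lambda|\ge\max\Big\{\frac{|h|}2,\frac{|a|^2}{6c}\Big\}\ge|a|\sqrt{\frac{|h|}{12c}} .$$

Otherwise $h>0$ and $ch/3<|a|^2<3$. Then the imaginary part gives

$$|\Lambda|\ge|\sin\theta|=|a|\sqrt{1-|a|^2/4}\ge\frac{|a|}2\ge\sqrt{\frac{ch}{12}} .$$

In all cases, $|h|\le4A|\Lambda|$ and $|ha|\le4cA|\Lambda|$. The Fourier transforms therefore satisfy $|h\widehat u|\le4A(|\widehat U|+c|\widehat V|)$. Plancherel's theorem and the triangle inequality finish the proof. □

### A.4 Proof of Theorem 1

If $\mu>c/8$, then (2) gives $\overline\Gamma_T\le8A\lambda\mu\varepsilon$. Otherwise put $K=\lceil1/\mu\rceil$, so that $8/c\le K\le2/\mu$ and $\lambda\le K$.

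**One window.** Let $I_j=[jK,(j+1)K)\cap\mathbb Z$ and $J=I_{j-1}\cup I_j\cup I_{j+1}$. Call $j$ *interior* if $j\ge2$ and $J\subset[0,T)$. For such $j$, set

$$\varepsilon_j^2=\frac1K\sum_{t\in J}(\|m_t\|^2+\|p_t\|^2),\qquad s_j^2=\frac1K\sum_{t\in J}\|\xi_t\|^2,\qquad H=\nabla^2f(y_{(j-1)K}).$$

The polygonal path of $y$ over $J$ has length at most $2\eta K\varepsilon_j$. Along it, the Hessian is within $\omega_j:=\rho(2\eta K\varepsilon_j)^\nu$ of $H$. Hence, for $t\in J$,

$$g_{t+1}-g_t=-\eta Hp_t+e_t,\qquad\|e_t\|\le\eta\omega_j\|p_t\|,$$

$$\|\Gamma_{t+1}\|\le\lambda\|\eta Hm_t\|+\eta\lambda\big(\omega_j+\rho(\eta\lambda\|m_t\|)^\nu\big)\|m_t\|. \tag{4}$$

Because $c(\hat g_{t+1}-\hat g_t)=d_{t+1}-qd_t$ and $p_t=m_t+\lambda d_t$, the first relation becomes

$$(\mathcal Lm)_t=e_t+\xi_{t+1}-\xi_t .$$

Choose $\chi:\mathbb Z\to[0,1]$ equal to one on $I_j$ and zero within distance two of the complement of $J$. Write $\chi'_t=\chi_t-\chi_{t-1}$. We can arrange $|\chi'_t|\le C/K$ and $|\chi'_{t+1}-\chi'_t|\le C/K^2$. Direct expansion gives $\mathcal L(\chi m)_t=U_t+V_{t+1}-V_t$, where

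$$U_t=\chi_te_t-\chi'_t\xi_t+\chi'_t(I+\eta\lambda H)m_{t-1}-\frac{\chi'_{t+1}-\chi'_t}{c}\,m_t,$$

$$V_t=\chi_{t-1}\xi_t+\frac{\chi'_t}{c}(m_t+m_{t-1}).$$

Apply Proposition 1, using $\eta\lambda L\le A$ and $1/K\le c$. With Cauchy–Schwarz, this yields

$$\frac1K\sum_{t\in I_j}\|\eta Hm_t\|\le CA^2\Big(\eta\omega_j\varepsilon_j+\frac{\varepsilon_j}K+cs_j\Big).$$

Since $1+\nu\le2$, we also have $K^{-1}\sum_{t\in I_j}\|m_t\|^{1+\nu}\le\varepsilon_j^{1+\nu}$. Thus (4) gives

$$\frac1K\sum_{t\in I_j}\|\Gamma_{t+1}\|\le CA^2\lambda\Big(\eta\rho(\eta K)^\nu\varepsilon_j^{1+\nu}+\frac{\varepsilon_j}K+cs_j\Big). \tag{5}$$

**Summing the windows.** Lemma 1 gives $(K/T)\sum_j\mathbb E\varepsilon_j^2\le6\varepsilon^2$, and the weights $K/T$ sum to at most one. By Jensen's inequality, the first two terms of (5) contribute to $\overline\Gamma_T$ at most

$$CA^2\lambda\big(\eta\rho(\eta K)^\nu\varepsilon^{1+\nu}+\varepsilon/K\big)\le CA^2\lambda\mu\varepsilon .$$

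Monotonicity of $b_t$ gives $\mathbb Es_j\le\sqrt3\,\sigma K^{-1}\sum_{t\in I_{j-2}}b_t^{-1/2}$. Since $c\lambda\le1-\beta$, the third term of (5) contributes the stated noise term.

At most $4K$ indices in $[0,T)$ lie in no interior block. By (A2), Lemma 1, and Cauchy–Schwarz, they contribute at most $\eta L\lambda\varepsilon\sqrt{4K/T}$. This is at most $3\lambda\mu\varepsilon$, because $T\ge\mu^{-3}$. □

### A.5 Proof of Theorem 2

**One coordinate.** Let $\varphi(u)=u^3/3-u^2/2$. Run (1) on $\varphi$ with learning rate $\tau\le c/8$, starting in $[0,1]$. We claim that

$$0\le x_t\le z_t,\qquad z_t-x_t\le1-z_t .$$

If this holds at time $t$, then $0\le y_t(1-y_t)\le2(1-z_t)$. Consequently,

$$1-z_{t+1}\ge(1-2\tau)(1-z_t),\qquad0\le z_{t+1}-x_{t+1}\le q(1+2\tau)(1-z_t).$$

The claim propagates because $q(1+2\tau)\le1-2\tau$. All iterates therefore stay in $[0,1]$.

The increments $v_t=x_t-x_{t-1}$ satisfy

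$$v_{t+1}=qv_t+c\tau y_t(1-y_t),\qquad0\le v_t\le\tau/4,\qquad y_t=x_t+\lambda v_t .$$

For any integer $t_*\ge0$, the intermediate value theorem gives a starting point in $[0,1/8]$ with $x_{t_*}=1/8$. For $t_*\le t\le t_*+1/(2\tau)$ we then have

$$\tfrac18\le x_t\le\tfrac14,\qquad x_t\le y_t\le\tfrac9{32}.$$

In particular, $|\varphi'|\ge1/10$ at both points. If also $t\ge t_*+1/c$, then $v_t\ge(1-e^{-1})\tau/10\ge\tau/20$, so

$$|\varphi'(x_t)-\varphi'(y_t)|=\lambda v_t(1-x_t-y_t)\ge\lambda\tau/50 .$$

**Staggering the coordinates.** Let $h,\ell>0$ satisfy $1/T\le\tau:=\eta h\le c/8$, and consider

$$f(u)=h\ell^2\sum_{i=0}^{N-1}\varphi(u_i/\ell).$$

Initialize the rescaled coordinate $u_i/\ell$ as above, with $t_*=i\lfloor1/(4\tau)\rfloor$. The intervals $[t_*+1/c,\ t_*+1/(2\tau)]$ cover $[1/c,T]$ using $N\le9\eta hT$ coordinates. Throughout $[1/c,T]$,

$$\|\Gamma_t\|\ge\lambda\eta h^2\ell/50,\qquad\|\nabla f(x_t)\|,\ \|\nabla f(y_t)\|\ge h\ell/10 . \tag{6}$$

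We may change $f$ outside a neighborhood of $[0,\ell]^N$ without affecting (6).

**Parts 1 and 2.** Replace $\varphi$ by a fixed compactly supported smooth function that agrees with it near $[0,1]$. Let $C_\varphi\ge1$ bound $2|\varphi|$, $2|\varphi''|$, and $|\varphi'''|$. Impose $h\ell=\varepsilon/\sqrt{18C_\varphi}$. Then

$$f(x_0)-\inf f\le9C_\varphi\eta T(h\ell)^2=D .$$

The Hessian is diagonal. Its norm is at most $C_\varphi h$, and its $\nu$-Hölder constant is at most $C_\varphi h\ell^{-\nu}$.

For part 1, take $h=\min\{L/C_\varphi,\ c/(8\eta)\}$. For part 2, take $h=\rho\ell^\nu/C_\varphi$. Then $\eta h$ is within absolute constant factors of $\mu$, so $h\to0$ and $hT\to\infty$. In both cases all requirements hold for large $T$, and (6) applies.

**Part 3.** Cutting off each coordinate separately would create large higher derivatives, so we cut off in the $\ell_4$ norm instead. Take $h=\delta\ell$ and $\ell=(9\eta\delta T)^{-1/4}$. For large $T$, the requirements on $\tau$ hold, $\ell\le1/4$, and $N\ell^3\le1$. Put

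$$F(u)=\sum_i\Big(\frac{u_i^3}3-\frac{\ell u_i^2}2\Big),\qquad Q(u)=\sum_iu_i^4,\qquad f=\delta\,\chi(Q)\,\Psi(F).$$

Here $\chi,\Psi\in C_c^\infty(\mathbb R)$ are fixed. We require $\chi=1$ on $[0,1/2]$, $\chi=0$ on $[1,\infty)$, and $\Psi(v)=v$ on $[-1,1]$.

On $[0,\ell]^N$ we have $Q\le1/4$ and $|F|\le1/6$. Hence $f=\delta F$ near this cube, and (6) gives the asserted gap.

On $\{Q\le1\}$,

$$\|\nabla F\|\le\|u\|_4^2+\ell N^{1/4}\|u\|_4\le2,\qquad\|\nabla^2F\|\le3,\qquad\|\nabla^3F\|\le2,$$

and higher derivatives of $F$ vanish. On the same set, every derivative of $Q$ has norm at most $24$. Outside it, $f=0$. The chain and product rules give $\|\nabla^jf\|\le\delta C_j$, independently of $N$ and $T$. □

### A.6 Proof of Theorem 3

For random sequences indexed by $t\ge0$, write $\langle u,v\rangle=\sum_t\mathbb E\langle u_t,v_t\rangle$, with norm $\|u\|$. Put

$$g^x_t=\nabla f(x_t),\qquad M=\|m\|^2,\qquad\hat Y=\|\hat g\|^2,\qquad P=\langle\hat g,p\rangle .$$

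Lemma 1 shows that $M$ and $\hat Y$ are finite. By (A3), $Y\le\hat Y\le Y+S$. Finiteness of $X$ follows from $\|\Gamma_t\|\le\eta L\lambda\|m_{t-1}\|$.

Telescoping gives $2\langle d,m\rangle=\|d\|^2$. With $Z:=q\|d\|^2/c^2$, Lemma 2 therefore yields

$$\hat Y=M+Z,\qquad P=M+(1-\beta+\beta c/2)Z. \tag{7}$$

In particular,

$$\max\{M,\|p\|^2\}\le(1-\beta)\hat Y+\beta M\le P\le\hat Y .$$

**Equal descent.** Smoothness gives

$$f(y_{t+1})-f(y_t)\le-\eta\langle g_t,p_t\rangle+\tfrac{L\eta^2}2\|p_t\|^2,$$

$$f(x_{t+1})-f(x_t)\ge-\eta\langle g^x_t,m_t\rangle-\tfrac{L\eta^2}2\|m_t\|^2 .$$

The two sequences start at the same point. Moreover, $\mathbb E|f(x_T)-f(y_T)|\to0$, because $g_T$ and $x_T-y_T$ tend to zero in mean square. Sum both inequalities, compare them, and use (3). This gives

$$\langle g^x,m\rangle\ge(1-\eta L)P-S. \tag{8}$$

**Part 1.** Let $r_0=\max\{1,2\beta\}$ and $r=(1-\eta L)r_0$. Expanding $\|g^x-rm\|^2\ge0$ and using (8),

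$$X\ge(1-\eta L)^2(2r_0P-r_0^2M)-4S .$$

Since $M\le\hat Y$,

$$2r_0P-r_0^2M\ge2r_0(1-\beta)\hat Y-r_0(r_0-2\beta)M\ge\kappa_\beta\hat Y .$$

This proves part 1.

**Part 2.** For $\beta\le1/2$, the claim follows from part 1. Otherwise let $a=\sqrt{2\beta-1}\,(q/c)\|d\|$. Then

$$(2\beta-1-\beta c)Z\le(2\beta-1)qZ=a^2\le\hat Y .$$

By (7) and (8),

$$X=\|g^x-m\|^2+2\langle g^x,m\rangle-M\ge\|g^x-m\|^2-a^2+(1-2\eta L)\hat Y-2S. \tag{9}$$

To bound $\|g^x-m\|$ from below, compare $y_t$ with $x_{t+n}$, where $n=\lfloor\lambda\rfloor$. Lemma 2 gives

$$x_{t+n}-y_t=\eta(\lambda-n)m_{t-1}-\eta\sum_{j=0}^{n-1}(m_{t+j}-m_{t-1}),$$

$$g^x_{t+n}-m_{t+n}=\frac qc\,d_t-\sum_{j=1}^nd_{t+j}+(g^x_{t+n}-g_t)-\xi_t .$$

The first sequence has norm at most $\eta\sqrt M+\eta\lambda(\lambda+1)\|d\|/2$. We also have

$$\frac qc-n\ge\frac{\beta q}c,\qquad\frac{\eta L\lambda(\lambda+1)}2\le\frac qc\Big(\frac{k(1-\beta)^2}2+\frac{\eta L}4\Big),\qquad\frac qc\|d\|\le\sqrt{\hat Y}.$$

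Apply (A2) and the triangle inequality to the second sequence:

$$\|g^x-m\|\ge\Big(\beta-\frac{k(1-\beta)^2}2\Big)\frac qc\|d\|-\frac54\eta L\sqrt{\hat Y}-\sqrt S .$$

The condition $k\le k_\beta$ says exactly that the parenthesis is at least $\sqrt{2\beta-1}$. Using $u^2-a^2\ge2a(u-a)$ in (9), we obtain

$$X\ge\big(1-\tfrac92\eta L\big)\hat Y-2\sqrt{S\hat Y}-2S .$$

If $5\eta L<1$, the claim follows from $Y\le\hat Y\le Y+S$. Otherwise it is trivial. □

### A.7 Proof of Theorem 4

After rescaling $f$, we may assume $\eta=c\le1/2$ and $L=k$. Write points as $(s,w)\in\mathbb R\times\mathbb C$, with the real inner product on $\mathbb C$. Start at the origin, and let $s_t$ be the first coordinate of $y_t$.

**The axial motion.** On the potential $\theta(s)=-s$, we have $m_t=-(1-q^{t+1})$ and $s_{t+1}-s_t\ge c(1-\beta)$. Choose a large $t_1$, and alter $\theta'$ smoothly near $s_{t_1}$, away from all other $s_t$, so that

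$$\theta'(s_{t_1})=-1-q^{t_1+1}/c .$$

For large $t_1$, this is possible with $|\theta''|\le1$. Afterwards the axial momentum is exactly $-1$, and $s_{t+1}=s_t+c$.

Put $s_*=s_{t_1}+3$ and take $N\in c\mathbb N$. Let $\theta'$ rise smoothly from $-1$ to $0$ on $[s_*+N+5,\ s_*+N+7]$, with $|\theta''|\le1$, and vanish thereafter.

**The valley.** Fix $R,\omega>0$. Let $\zeta$ be a smooth cutoff supported on $[s_*,s_*+N+2]$ and equal to one on $[s_*+1,s_*+N+1]$. All transition profiles are independent of $N$. Define

$$\Xi(s)=R\zeta(s)e^{i\omega s},\qquad\mathsf M(s)=\frac{\Xi(s)-\Xi(s+c)}c,$$

$$W(s)=\Xi(s)-c\lambda\mathsf M(s-c),\qquad G(s)=\frac{\mathsf M(s)-q\mathsf M(s-c)}c .$$

These are bounded combinations of divided differences of $\Xi$. For fixed $\omega$, they and their derivatives of any fixed order are $O(R)$, uniformly in $c$ and $N$.

Put $\alpha=1-\beta$ and $v_0=R(e^{i\alpha\omega}-1-i\alpha\omega)$, which is nonzero. Take a radial $\chi\in C_c^\infty(\mathbb C)$ equal to one near $0$ and near $v_0$. Let $B$ be smooth and bounded below, with $\nabla B(0)=0$. With $v=w-W(s)$, define

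$$f(s,w)=\theta(s)+\int_0^s\langle G,W'\rangle+\chi(v)\langle G(s),v\rangle+B(e^{-i\omega s}v).$$

This function is bounded below, and $\nabla f(s,W(s))=(\theta'(s),G(s))$. By Lemma 2 and induction, the axial motion is the one constructed above. The complex coordinates of $x_t$, $m_t$, and $y_t$ are $\Xi(s_t)$, $\mathsf M(s_t)$, and $W(s_t)$.

Where $\zeta=1$, away from the endpoints, $f$ has the screw symmetry

$$f(s+r,e^{i\omega r}w)=f(s,w)-(1-\langle G,W'\rangle)\,r, \tag{10}$$

and $\langle G,W'\rangle$ is constant. Both gradient norms are therefore constant on this part of the run.

The rest of the run contributes to $X$ and $Y$ an amount bounded independently of $N$. Indeed, the initial phase is fixed, and the transitions have bounded length and bounded gradients. The final phase is the same for every $N$ up to translation, and its contribution is finite by Theorem 3. As $N\to\infty$, $X/Y$ thus tends to the ratio of the two constant squared norms.

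**The limit $c\to0$.** In the rotating frame, all quantities on the helical part converge as $c\to0$. We compute with their limits:

$$\mathsf M=-i\omega\Xi,\qquad W=(1+i\alpha\omega)\Xi,\qquad G=(\omega^2-i\omega)\Xi .$$

Differentiating (10) at $x_t$ gives the last of the following identities:

$$\|m_t\|^2=1+R^2\omega^2,\qquad\|g_t\|^2=\|m_t\|^2+R^2\omega^4,\qquad\langle\nabla f(x_t),m_t\rangle=\|m_t\|^2+\alpha R^2\omega^4. \tag{11}$$

Consequently,

$$\|\nabla f(x_t)\|^2-\|g_t\|^2=\|\nabla f(x_t)-m_t\|^2-(2\beta-1)R^2\omega^4. \tag{12}$$

The point $x_t$ has axial coordinate $s=s_t-\alpha$, and there $v=v_0e^{i\omega s}$. The complex coordinate of $\nabla f(x_t)-m_t$ is therefore

$$e^{i\omega s}\big[R(\omega^2-i\omega+i\omega e^{i\alpha\omega})+\nabla B(v_0)\big]. \tag{13}$$

**Part 1.** Choose $\ell\in(k_\beta,k)$ close enough to $k_\beta$ that $(\beta-\ell\alpha^2/2)^2<2\beta-1$. Take $B(v)=\ell\sqrt{1+|v|^2}$ and a fixed $\chi$ equal to one on the unit disc. Since $B$ is radial and $\ell>1$,

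$$\nabla^2f=\operatorname{diag}(\theta'',\nabla^2B)+O(R),\qquad\|\nabla^2f\|\le\ell+O(R),$$

uniformly in $c$ and $N$.

The bracket in (13) equals $R\omega^2(\beta-\ell\alpha^2/2+O(\omega))+O(R^3)$. By (11), the axial coordinate of $\nabla f(x_t)-m_t$ is $O(R^2)$. Hence (12) equals

$$R^2\omega^4\big[(\beta-\ell\alpha^2/2)^2-(2\beta-1)+O(\omega)\big]+O(R^4).$$

Fix $\omega$ small enough that the bracket is negative. Then fix $R$ small enough that the whole expression is negative and $f$ is $k$-smooth. The limiting ratio is a constant below one. Taking $c$ small and then $N$ large proves part 1.

**Part 2.** Take $\omega^2=2(2\beta-1)/(1-\beta)$ and $R=1/\omega$. Then (11) reads

$$\|m_t\|^2=2,\qquad\|g_t\|^2=\frac{2\beta}{1-\beta},\qquad\langle\nabla f(x_t),m_t\rangle=4\beta .$$

Since $v_0\ne0$, we can choose $B\in C_c^\infty(\mathbb C)$ that vanishes near zero and has any prescribed gradient at $v_0$. Using (13), choose this gradient so that the complex coordinate of $\nabla f(x_t)$ is $2\beta$ times that of $m_t$. The last identity above forces the same relation for the axial coordinate. Thus $\nabla f(x_t)=2\beta m_t$, and

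$$\frac{\|\nabla f(x_t)\|^2}{\|g_t\|^2}=4\beta(1-\beta).$$

The Hessian of $f$ is bounded by a constant depending only on $\beta$. For any larger $k$, let $c\to0$ with $N$ sufficiently large for each $c$. This proves part 2. □
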